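# How Unbalanced Can a Co-Voting Network Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Signed networks are often built from votes, with a positive edge between two people who agree at least half of the time. With a single bill, every triangle is balanced. We ask how many unbalanced triangles $k$ bills can produce.

Let $h$ be the least multiple of 4 greater than $k$. Put $r=h$ if $k\equiv2,3\pmod 4$, and $r=h/2$ otherwise. We prove that $n$ people who all vote on all $k$ bills form at most $\binom r3(n/r)^3$ unbalanced triangles. The bound is attained when $r$ divides $n$ and a Hadamard matrix of order $h$ exists. It is asymptotically tight for every $k$ if and only if the Hadamard conjecture holds.

We also prove an exact Turán theorem for signed triangles, valid for every $n$ when the forbidden clique has at least 13 vertices. For $k\ge10$ bills, it gives the exact maximum for real-valued scores and an upper bound that allows abstentions.

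## 1 Introduction

Balance theory predicts that triangles in a signed social network have an even number of negative edges (Cartwright and Harary, 1956). Models of person-to-person sentiment use this regularity to infer missing signs. Often, however, the signs are not observed directly. They are computed from opinions about a common set of items, and this computation creates some balance of its own.

West et al. (2014) meet the effect in their Congressional experiments. They link two legislators who voted on a common bill, and call the link positive if the two agreed at least half of the time. To explain why their network model does so well, they note that a single bill would make every triangle balanced. They add that several bills permit the other triangle types, though these are rare in their data. This suggests a question: *how unbalanced can a network built from $k$ bills be?*

For complete voting records, we give a bound for every $k$ that is sharp whenever the relevant Hadamard matrix exists, in particular for all $k\le663$ (Sec. 4). The largest limiting share of unbalanced triangles begins as follows.

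| Bills $k$ | 1 | 2–5 | 6, 7 | 8, 9 | 10, 11 | 12, 13 |
|---|---|---|---|---|---|---|
| Largest share | 0 | 3/8 | 21/32 | 5/9 | 55/72 | 21/32 |

The share is not monotone in $k$. The guaranteed share of balanced triangles is about $3/k$ for two residues modulo 4, and about $6/k$ for the other two.

We develop two tools (Sec. 3). One is an exact Turán theorem for unbalanced triangles, with a forbidden clique of at least 13 vertices. The other is a sharp, dimension-free inequality for unit vectors that are bounded away from orthogonality. The Turán theorem also covers abstentions and real-valued sentiment scores when $k\ge10$ (Sec. 5).

## 2 Background and related work

### 2.1 Signed networks from opinions

Legislative records are a common source of signed networks (West et al., 2014; Aref and Neal, 2020). Górski et al. (2020) and Pham et al. (2022) derive signs from majority agreement on binary attributes and study the triangle statistics produced by random dynamics. We make no assumption about how the opinions arise.

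### 2.2 Extremal problems for triangles

Turán (1941) maximized the number of edges in a graph without $K_{r+1}$, and Zykov (1949) maximized the number of triangles. In a signed network, Zykov's theorem controls triangles of type $---$. It says nothing about type $++-$, which violates even the weak balance of Davis (1967).

The unbalanced triangles of a complete signed graph form a *two-graph*, a triple system in which every four vertices span an even number of triples (Seidel, 1976). The closest earlier result is that of Frankl and Füredi (1984), who solved the Turán problem for two-graphs without a complete subsystem on four vertices. We solve it for every forbidden size from 13 on, and we know of no earlier exact result in this range. Other signed Turán theorems concern eigenvalues (Wang et al., 2021) or weighted edge counts (Wang and Hou, 2026).

Our proof borrows Zykov's symmetrization and the degree majorization of Erdős (1970). It also uses minimal switchings and counts at a high-degree vertex, as in work on cofilling (Matoušek and Wagner, 2014).

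### 2.3 Codes and vector configurations

At most $k+1$ vectors in $\mathbb R^k$ have pairwise negative inner products (Rankin, 1955). For sign vectors, the corresponding facts are Plotkin's bound and Levenshtein's constructions from Hadamard matrices (MacWilliams and Sloane, 1977, Ch. 2). We use those constructions and the parity-bit argument behind Plotkin's bound.

Bilyk et al. (2024) study energies built from the product $\langle x,y\rangle\langle y,z\rangle\langle z,x\rangle$, and sets on which it is never positive. Our concern is how often this product can be negative in an arbitrarily large set.

## 3 Model

### 3.1 Problem formulation

**Notation.** A *signed graph* has a sign $\pm1$ on each edge. A triangle is *balanced* if the product of its signs is positive. *Switching* a vertex reverses the signs of all its edges, which preserves the balance of every triangle.

A clique is *frustrated* if all its triangles are unbalanced. Equivalently, it can be switched to be all-negative: once the edges at one vertex are made negative, the others must be negative too.

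**Co-voting networks.** A *complete record* assigns a vector $v_i\in\{\pm1\}^k$ to each of $n$ people. The edge $ij$ is positive if $\langle v_i,v_j\rangle\ge0$, and negative otherwise. Let $U(n,k)$ be the largest number of unbalanced triangles in such a network.

**Faction networks.** Divide $n$ people into $r$ factions whose sizes differ by at most one. Make edges positive within factions and negative between them. In this *$r$-faction network*, a triangle is unbalanced exactly when it meets three factions. Let $t_r(n)$ be the number of such triangles. If $r$ divides $n$, then

$$t_r(n)=\binom r3\Big(\frac nr\Big)^3=u_r\,\frac{n^3}6,\qquad\text{where}\quad u_r=\frac{(r-1)(r-2)}{r^2}.$$

### 3.2 Forbidden cliques

A small number of bills rules out large frustrated cliques. For $r\ge12$, excluding such cliques is enough to make faction networks extremal. We prove this in Appendix A.

**Theorem 1.** *Let $r\ge12$ and $n\ge1$ be integers. A signed graph on $n$ vertices with no frustrated clique on $r+1$ vertices has at most $t_r(n)$ unbalanced triangles. Among complete signed graphs, equality holds exactly for switchings of the $r$-faction network.*

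Some lower bound on $r$ is needed. For $r=3$, the six diagonals of the icosahedron give 10 unbalanced triangles, whereas $t_3(6)=8$. For $r=4$, the Paley two-graph on 18 points gives 408, whereas $t_4(18)=360$.

### 3.3 Relaxation to unit vectors

To cover small $k$ as well, we use a second property of votes: a majority has a minimum margin. We keep this margin and relax the voting vectors to unit vectors of any dimension.

**Theorem 2.** *Let $r\ge4$ be real, and let $x_1,\dots,x_N$ be unit vectors with $|\langle x_i,x_j\rangle|\ge1/(r-1)$ for all $i,j$. Draw three of them independently, with probabilities $\mu_i>0$. Let $u$ be the probability that the product of their three inner products is negative, and $w$ the probability that exactly one of the three is negative.*

*(a) We have $u\le u_r$. Equality holds if and only if $r$ is an integer and the vectors are, up to sign, the $r$ vertices of a regular simplex centered at the origin, each with total probability $1/r$.*

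*(b) If $r$ exceeds an absolute constant, then $w\le\frac34(1-2/r)$.*

We prove (a) here and (b) in Appendix B. The idea is to derive two bounds in terms of the mean absolute inner product. One is good when this mean is small, and the other when it is large.

**Notation.** Put

$$m=r-1,\qquad\theta=2/r,\qquad\rho=1-\theta,$$

so that $m\theta=2-\theta$. Let $c_{ij}=\langle x_i,x_j\rangle$ and $s_{ij}=\operatorname{sgn}c_{ij}$, including when $i=j$. Define

$$S=(\sqrt{\mu_i\mu_j}\,s_{ij}),\qquad G=(\sqrt{\mu_i\mu_j}\,c_{ij}),\qquad a_i=\sum_j\mu_j|c_{ij}|,\qquad a=\sum_i\mu_ia_i.$$

Then $G$ is positive semidefinite, $\operatorname{tr}G=\operatorname{tr}S^2=1$, and $\operatorname{tr}SG=a>0$. Also $\tau:=\operatorname{tr}S^3=1-2u$. We must show that $\tau$ is at least

$$\tau_r:=1-2u_r=-1+3\theta-\theta^2.$$

**First bound.** Since $a_i=\langle x_i,\sum_j\mu_js_{ij}x_j\rangle$, Cauchy–Schwarz gives

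$$a_i^2\le\sum_{j,l}\mu_j\mu_l\,s_{ij}s_{il}s_{jl}\,|c_{jl}|.$$

For either sign $s$, the margin implies $s|c_{jl}|\le s/m+|c_{jl}|-1/m$. Averaging over $i$ gives $\tau\ge1-ma+m\sum_i\mu_ia_i^2$. Equivalently,

$$\tau-\tau_r\ \ge\ -m(1-2\theta)(a-\theta)+m\sum_i\mu_i(a_i-\theta)^2.\tag{1}$$

**Second bound.** Averaging the inequality $(1-|c_{ij}|)(|c_{ij}|-1/m)\ge0$ gives

$$g:=\operatorname{tr}G^2\le\frac{ra-1}m\le\frac{a^2}{m\theta^2},\tag{2}$$

where the last step is $(ra-2)^2\ge0$.

Split $S=S_+-S_-$ into its positive and negative spectral parts. Since $G$ is positive semidefinite, $a\le\operatorname{tr}S_+G$. Cauchy–Schwarz and (2) give

$$\operatorname{tr}S_+^2\ge a^2/g\ge m\theta^2=1-\rho^2.$$

Consequently

$$\operatorname{tr}S_-^2\le\rho^2,\qquad\text{and so}\qquad\Gamma:=1-\rho^{-3}\operatorname{tr}S_-^3\ge0.\tag{3}$$

Hölder's inequality for Schatten norms gives $a^3\le\operatorname{tr}S_+^3\,(\operatorname{tr}G^{3/2})^2$. Moreover, $(\operatorname{tr}G^{3/2})^2\le\operatorname{tr}G\operatorname{tr}G^2=g$. Hence $\operatorname{tr}S_+^3\ge a^3/g\ge m\theta^2a$. Since $\tau_r=m\theta^3-\rho^3$, we obtain

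$$\tau-\tau_r\ \ge\ m\theta^2(a-\theta)+\rho^3\Gamma.\tag{4}$$

**Combining the bounds.** Multiply (1) by $\theta^2$ and (4) by $1-2\theta$, which is nonnegative because $r\ge4$. On adding, the terms linear in $a-\theta$ cancel:

$$\rho^2(\tau-\tau_r)\ \ge\ m\theta^2\sum_i\mu_i(a_i-\theta)^2+(1-2\theta)\rho^3\Gamma\ \ge\ 0.\tag{5}$$

This proves $u\le u_r$.

**Equality.** Suppose $\tau=\tau_r$. By (5), every $a_i$ equals $\theta$. Then (4) is tight, which forces equality in (2). So every $|c_{ij}|$ is $1/m$ or $1$.

Let $p_i$ be the total probability of the vectors equal to $\pm x_i$. Then $\theta=a_i=p_i+(1-p_i)/m$, which gives $p_i=1/r$. Thus the vectors lie on exactly $r$ lines of equal probability.

A triple with a repeated line is balanced, and three distinct lines are drawn with probability $u_r$. So every triple of distinct lines is unbalanced. After switching, all inner products between distinct lines equal $-1/(r-1)$, which describes the simplex. The converse is immediate. ∎

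## 4 Complete voting records

### 4.1 Setup

Given $k\ge1$, let $h$ be the least multiple of 4 greater than $k$, and put

$$r=\begin{cases}h&\text{if }k\equiv2,3\pmod4,\\ h/2&\text{if }k\equiv0,1\pmod4.\end{cases}$$

A *Hadamard matrix* of order $h$ is an $h\times h$ sign matrix with orthogonal rows. The Hadamard conjecture asserts that one exists for every multiple of 4. Existence is known for infinitely many orders, including all multiples of 4 up to 664 (Kharaghani and Tayfeh-Rezaie, 2005).

**Removing ties.** Let $k'=k$ if $k$ is odd, and $k'=k+1$ if $k$ is even. With $k'$ bills there are no ties, so negating a voting vector switches its vertex.

For even $k$, adding a unanimous bill changes no sign. Conversely, any record on $k+1$ bills can be switched so that its last bill is unanimous, and that bill can then be deleted. Thus $k$ bills and $k'$ bills produce the same networks up to switching.

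### 4.2 Results

**Theorem 3.** *Consider complete records of $n$ people on $k\ge1$ bills.*

*(a) We have $U(n,k)\le u_rn^3/6$.*

*(b) If $k$ exceeds an absolute constant, at most $\frac34(1-2/r)\,n^3/6$ triangles have type $++-$.*

*(c) If $r$ divides $n$ and a Hadamard matrix of order $h$ exists, a single record attains both numbers.*

*(d) If $k\equiv2,3\pmod4$ and no Hadamard matrix of order $h$ exists, then $\sup_n6\,U(n,k)/n^3<u_r$.*

*Proof.* The case $k=1$ is immediate. Otherwise $r\ge4$. Add a unanimous bill if $k$ is even.

**Upper bounds.** If $k'=h-1$, all inner products are odd. The normalized vectors therefore have margin $1/k'=1/(r-1)$.

If $k'=h-3$, append to each vector the product of its entries. Any two extended vectors differ in an even number of places, so their inner product is congruent to $h-2\equiv2\pmod4$. It therefore has absolute value at least 2. It differs from the original inner product by 1, so the two have the same sign. The normalized extended vectors have margin $2/(h-2)=1/(r-1)$.

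In both cases, apply Theorem 2 with $\mu_i=1/n$. Triples with a repeated person contribute to neither $u$ nor $w$, and each triangle corresponds to six ordered triples. This proves (a) and (b).

**Construction.** Normalize the Hadamard matrix so that its first column is all ones.

- If $k'=h-1$, delete that column. This leaves $r$ vectors with pairwise inner products $-1$.
- If $k'=h-3$, keep the $h/2$ rows whose second entry is $1$, and delete the first three columns. This leaves $r$ vectors with pairwise inner products $-1$ or $-3$.

Assign each vector to $n/r$ people. The result is the $r$-faction network.

By orthogonality of the columns, the last bill splits the factions into two equal camps. Switch one camp to make this bill unanimous, and delete the bill if $k$ is even. Edges between the camps are now positive, while edges between different factions of one camp remain negative. Three independently drawn people therefore form a triangle of type $++-$ with probability $\frac34(1-2/r)$. Switching has preserved the number of unbalanced triangles, so (c) follows.

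**Necessity.** The probability $u$ is continuous on the compact set of distributions on $\{\pm1\}^{h-1}$. If the supremum in (d) were $u_r$, some distribution would attain it. By Theorem 2(a), there would be $h$ sign vectors of length $h-1$ with pairwise inner products $-1$. Appending a $1$ to each gives a Hadamard matrix. ∎

Theorem 1 removes the divisibility condition for $k\ge18$. It also identifies the maximum whether or not the Hadamard matrix exists. Let $\omega$ be the largest number of vectors in $\{\pm1\}^{k'}$ with pairwise negative inner products. This is the largest size of a binary code of length $k'$ and distance $(k'+1)/2$. Plotkin's bound gives $\omega\le r$, with equality under the construction above.

**Corollary 4.** *For every $k\ge18$ and every $n$, we have $U(n,k)=t_\omega(n)$.*

*Proof.* A frustrated clique has at most $\omega$ vertices, and an optimal code realizes the $\omega$-faction network up to switching. By Theorem 1, it suffices to check that $\omega\ge12$.

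For odd $k'$ from 19 to 39, this follows from Hadamard matrices of orders $20,24,\dots,40$. The Hadamard matrix of order 12 gives 12 pairwise negative vectors of length 11. Appending two copies of these takes us from $k'$ to $k'+22$, which covers all larger odd lengths. ∎

## 5 Abstentions and real-valued scores

### 5.1 Setup

We now give each person a vector $v_i\in\mathbb R^k$. A *score network* is any graph on the people in which an edge $ij$ is positive if $\langle v_i,v_j\rangle\ge0$, and negative otherwise.

This covers both networks in the Congressional experiments of West et al. Their true signs arise by recording an abstention as $0$. Their text model assigns person $i$ a probability $q_{ib}$ of supporting bill $b$, and averages the probability of agreement over shared bills. That average is at least $1/2$ exactly when $\langle v_i,v_j\rangle\ge0$, where $v_{ib}=2q_{ib}-1$ for bills on which $i$ voted, and $v_{ib}=0$ otherwise.

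### 5.2 Results

**Corollary 5.** *Let $n\ge1$.*

*(a) For $k\ge10$, the largest number of unbalanced triangles in a score network on $n$ vectors in $\mathbb R^k$ is $t_{k+2}(n)$.*

*(b) For $k\ge11$, the largest number of triples with $\langle v_i,v_j\rangle\langle v_j,v_l\rangle\langle v_l,v_i\rangle<0$ among $n$ vectors in $\mathbb R^k$ is $t_{k+1}(n)$.*

*Proof.* For (b), join the pairs with nonzero inner product. After switching, a frustrated clique consists of vectors with pairwise negative inner products, so it has at most $k+1$ vertices. Theorem 1 gives the bound, and repeated vertices of a regular simplex attain it.

For (a), append the same small positive coordinate to every vector. This removes ties without changing any edge sign, so (b) in dimension $k+1$ gives the bound. To attain it, take $\pm e_1$ together with the $k$ vertices of a regular simplex in $e_1^\perp$, and include all edges. Since ties count as positive, these $k+2$ vectors form a frustrated clique. Divide the people among them as evenly as possible. ∎

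In particular, $k\ge10$ bills with abstentions produce at most $t_{k+2}(n)$ unbalanced triangles. If $k+2$ is the order of a Hadamard matrix, a complete record already attains this number. In that case, neither abstentions nor real-valued scores raise the maximum.

## 6 Discussion

Deriving signs from a complete voting record guarantees some balance, but the guarantee fades quickly. Six bills already allow a majority of unbalanced triangles, and the share that must be balanced is of order $1/k$. Its exact value is governed by binary codes, which accounts for the dependence on $k$ modulo 4. With dozens of bills, near-perfect balance is therefore a property of how people voted. The majority rule does not force it.

Three questions remain open. We have not settled Theorem 1 for $5\le r\le11$. We have proved the bound on type $++-$ only for large $k$. Finally, for incomplete networks we bound the number of unbalanced triangles, but we do not determine their largest share among the triangles that are present.

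## Appendix A: Proof of Theorem 1

**Reduction to complete graphs.** Call two nonadjacent vertices *twins* if they have the same neighbors with the same signs. Suppose two different twin classes are nonadjacent. Choose the class whose vertices each lie in at least as many unbalanced triangles, and replace every vertex of the other class by a new twin in the chosen one.

No clique contains two vertices from the union of these classes. So the number of unbalanced triangles does not fall, and no larger frustrated clique appears. The number of twin classes falls, so eventually any two classes are completely joined. Now join twins by positive edges. Every new triangle contains two twins and is balanced. We may thus assume that the signed graph is complete.

**Notation.** Represent a complete signed graph by its graph $P$ of positive edges. A triple is balanced when it spans one or three edges of $P$. Let $B(P)$ count the balanced triples, and let $B_v$ count those containing $v$. Both counts are invariant under switching.

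Let $F_n$ be the positive graph of the $r$-faction network, and let $f(n)$ be its number of edges. By Turán's theorem, a graph on $n$ vertices with no independent set of size $r+1$ has at least $f(n)$ edges. Also,

$$f(j+1)-f(j)=\lfloor j/r\rfloor\le j/12.\tag{6}$$

In particular, $f(n)\le n^2/24$. Our hypothesis says that no switching of $P$ has an independent set of size $r+1$.

We prove by induction on $n$ that $B(P)\le B(F_n)$ holds only if $P$ is a switching of a copy of $F_n$. For $n\le r$ we have $B(F_n)=0$, and the claim is the description of frustrated cliques in Sec. 3.1. So let $n>r$, and suppose $B(P)\le B(F_n)$.

**Counting at a vertex.** Let $v$ have degree $D$ and neighborhood $N$ in $P$, and let $R$ be the set of the other $n-1-D$ vertices. Write $e$ for the number of edges of $P$, and $e(N)$, $e(R)$, $e(N,R)$ for the numbers within and between these sets. Then

$$B_v=e(N)+e(R)+D(n-1-D)-e(N,R).$$

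Using $e=D+e(N)+e(R)+e(N,R)$, we can write this in two ways:

$$B_v=e+D(n-2-D)-2e(N,R),\tag{7}$$

$$B_v+e=D(n-D)+2e(N)+2e(R).\tag{8}$$

The induction hypothesis gives $B(P-v)\ge B(F_{n-1})$, so $B_v\le B(F_n)-B(F_{n-1})$. This difference is the count at a vertex in a largest clique of $F_n$. Such a vertex has degree $q\le n/12$, and (7) evaluates its count as $f(n)+q(n-2-q)$. Hence every vertex of $P$ satisfies

$$B_v\le f(n)+\tfrac{11}{144}n^2\le\tfrac{17}{144}n^2.\tag{9}$$

**Degrees are small.** Switch so that $e$ is as small as possible. Every degree is then below $n/2$, since otherwise switching one vertex would lower $e$. Also $e\le B_v$ for every $v$, because the switching that isolates $v$ has exactly $B_v$ edges.

Let $v$ have the maximum degree $\Delta=\delta n$. Since $e(N,R)\le\Delta(\Delta-1)$, equation (7) gives

$$B_v\ge e+\delta(1-3\delta)n^2.\tag{10}$$

We claim that $\delta<1/8$. Each of the following cases contradicts (9). The quadratics involved are concave, so it suffices to check the endpoints.

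1. If $\frac18\le\delta\le\frac5{24}$, then (10) and $e\ge f(n)$ give $B_v\ge f(n)+\frac5{64}n^2$, and $\frac5{64}>\frac{11}{144}$.

2. If $\frac5{24}\le\delta\le\frac7{24}$, then adding (8) and (10) gives $B_v\ge\delta(1-2\delta)n^2\ge\frac{35}{288}n^2$, and $\frac{35}{288}>\frac{17}{144}$.

3. If $\frac7{24}\le\delta\le\frac12$, apply Turán's theorem to $R\cup\{v\}$. Together with (6), this gives
$$e(R)\ge f(n-\Delta)\ge f(n)-\tfrac1{24}\delta(2-\delta)n^2.$$
By (8) and $e\le B_v$,
$$2B_v\ge2f(n)+\tfrac1{12}\delta(10-11\delta)n^2\ge2f(n)+0.16\,n^2,$$
and $0.16>\frac{22}{144}$.

Thus $\Delta<n/8$.

**Forming cliques.** We now transform $P$ into a disjoint union of cliques. Among the unprocessed vertices, choose a vertex of minimum current degree, called the *pivot*. Let $C$ consist of the pivot and its current neighbors. Let $X$ count the edges leaving $C$, and let $Y$ count the missing edges inside $C$. Every vertex of $C$ has degree at least $|C|-1$, so $X\ge2Y$.

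First delete the $X$ edges, one at a time. Deleting an edge $yz$ reverses the balance of the $n-2$ triples containing it. At least $n-2\Delta$ other vertices are adjacent to neither $y$ nor $z$, and their triples were balanced. So each deletion lowers $B$ by at least $n-4\Delta+2\ge n/2+2$.

Then add the $Y$ missing edges, each of which raises $B$ by at most $n-2$. The net change in $B$ is at most

$$-X(n/2+2)+Y(n-2)\le-3X.$$

Thus $B$ falls strictly unless the graph is unchanged. The set $C$ is now an isolated clique, which we mark as processed. All degrees remain at most $\Delta$, and no edge between unprocessed vertices has changed. We may therefore repeat the step.

The pivots are independent in the original $P$. So we end with a disjoint union $P'$ of at most $r$ cliques, and $B(P')\le B(P)$, with equality only if $P'=P$.

**Equalizing the cliques.** A union of cliques of sizes $n_1,\dots,n_r\ge0$ has $\sum_{i<j<l}n_in_jn_l$ unbalanced triples. A maximizer of this sum has at least three nonempty parts. If it had $n_1\ge n_2+2$, moving one vertex would increase the sum by $(n_1-n_2-1)(n-n_1-n_2)>0$. So $F_n$ is the only maximizer, and

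$$B(F_n)\le B(P')\le B(P)\le B(F_n).$$

Equality holds throughout, and $P=P'$ is a copy of $F_n$. ∎

## Appendix B: Proof of Theorem 2(b)

We keep the notation of Sec. 3.3 and assume $r>4$. Every $o(1)$ below tends to zero as $r\to\infty$, uniformly over configurations.

Put $\sigma_i=\sum_j\mu_js_{ij}$ and $\sigma=\sum_i\mu_i\sigma_i$. Expanding the indicator of type $++-$ in the three signs gives

$$w=\tfrac38\Big(1+\sigma-\sum_i\mu_i\sigma_i^2-\tau\Big)\le\tfrac38\big(1+\sigma(1-\sigma)-\tau\big).$$

Suppose $w>\frac34\rho$. Then

$$\tau<-1+2\theta+\sigma(1-\sigma).\tag{11}$$

Since $\tau_r=-1+2\theta+\theta(1-\theta)$, concavity gives $\tau-\tau_r<(1-2\theta)(\sigma-\theta)$. Comparing with (5),

$$\rho\,\Gamma<\sigma-\theta.\tag{12}$$

**One negative eigenvalue dominates.** For any signs $\varepsilon_i$, averaging $s_{ij}(1-\varepsilon_i\varepsilon_j)\le1-\varepsilon_i\varepsilon_j$ gives

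$$\sigma\le1+\sum_{i,j}\mu_i\mu_js_{ij}\varepsilon_i\varepsilon_j.\tag{13}$$

Take $\varepsilon_i=s_{il}$ and average over $l$ to get $\sigma\le1+\tau$. With (11), this gives $\sigma^2<2\theta$. So $\Gamma=o(1)$ by (12).

Write the least eigenvalue of $S$ as $-\lambda=-\rho(1-\eta)$. By (3), $\eta\ge0$ and $\operatorname{tr}S_-^3\le\lambda\rho^2$. Hence $\eta\le\Gamma=o(1)$. Also by (3), $\operatorname{tr}S_-^3\le\lambda^3+(\rho^2-\lambda^2)^{3/2}$, so

$$\Gamma\ge1-(1-\eta)^3-(2\eta)^{3/2}\ge(3-o(1))\,\eta.\tag{14}$$

**Rounding its eigenvector.** Let $\phi$ be a unit eigenvector for $-\lambda$. Choose signs $\varepsilon_i$ with $\varepsilon_i\phi_i=|\phi_i|$. The vector $z=(\sqrt{\mu_i}\,\varepsilon_i)$ has unit length. Put $t=\langle z,\phi\rangle=\sum_i\sqrt{\mu_i}\,|\phi_i|$.

The margin gives $m\theta|c_{ij}|\in[\theta,2-\theta]$, and so $|s_{ij}-m\theta c_{ij}|\le\rho$. Since $G$ is positive semidefinite,

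$$-\lambda\ge\phi^{\mathsf T}(S-m\theta G)\phi\ge-\rho t^2.$$

Thus $t^2\ge1-\eta$. Every other eigenvalue of $S$ is at most $\sqrt{1-\lambda^2}=o(1)$. By (13),

$$\sigma\le1+z^{\mathsf T}Sz\le1-\rho(1-\eta)^2+\eta\sqrt{1-\lambda^2}\le\theta+(2+o(1))\,\eta.$$

For large $r$, this and (14) contradict the strict inequality (12), including when $\eta=0$. ∎
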